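\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\begin{flushleft}
\textbf{\Large The onset of chaos in small neural circuits}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

A circuit of identical excitatory and identical inhibitory rate neurons is usually replaced by a planar neural-mass model, which cannot be chaotic. We determine exactly when the circuit itself can be. Each population contains at least two neurons with a standard sigmoidal activation. The inhibitory neurons are linked by an arbitrary regular undirected graph, and all other connections are all-to-all. The answer depends on one number $G$, proportional to the strength of mutual inhibition, which equals $1$ when symmetry-breaking branching points first appear. If $G\le1$, every trajectory approaches the neural-mass plane. If $G>1$, the circuit has positive topological entropy for an open set of the remaining weights and constant currents. Suppose in addition that the graph is complete or has a simple least eigenvalue, and that the excitatory time constant is at least the inhibitory one. Then suitable weights give strange attractors for a positive-measure set of currents, and infinitely many coexisting stable oscillations for other currents. For the complete graph on $N_I$ neurons and $G$ slightly above $1$, an open set of parameters gives at least $\binom{N_I}{\lfloor N_I/2\rfloor}$ Lorenz attractors.

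\section*{Author Summary}

Neural-mass models assume that identical neurons behave identically. Strong mutual inhibition is known to break this symmetry and to create new steady states and rhythms. We prove that much more is lost. In the circuits considered here, the level of inhibition that first permits symmetry-breaking also permits chaos, for a suitable choice of the other weights and of the inputs. No disorder, noise, delay or time-dependent stimulus is needed, and two neurons of each type are enough.

\section{Introduction}

Most descriptions of the cortex at the mesoscopic scale assign one variable to each homogeneous population of neurons. For an excitatory and an inhibitory population this gives a planar system of Wilson--Cowan type \cite{WC}. By the Poincar\'e--Bendixson theorem, its only recurrent motions are steady states and periodic oscillations. Irregular activity is therefore attributed to ingredients left out of this picture, such as random synaptic weights \cite{SCS}.

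Fasoli, Cattani and Panzeri \cite{FCP} showed that the planar description can fail even for perfectly homogeneous populations. In a finite fully-connected circuit, strong inhibition produces \textit{branching points}, where the inhibitory membrane potentials separate. They mapped the bifurcations of the new solutions and found limit cycles and torus bifurcations. They also remarked that chaos is no longer excluded, and suggested a double-Hopf bifurcation with four inhibitory neurons as a possible source. Finally, they argued that these effects should be stronger for sparser connections. Later studies of a closely related symmetric network \cite{BKS,PB} described its clustered equilibria and limit cycles. To our knowledge, it has remained open whether a small circuit of this kind can be chaotic, and how much inhibition this requires.

Rigorous results on chaos in rate networks have used freely chosen connectivity matrices. Vakulenko \cite{Vak} realized every structurally stable dynamics in sufficiently large Hopfield networks, and horseshoes have been verified with computer assistance in particular small ones \cite{YH}. For identical units, chaos has been obtained from nilpotent singularities in coupled Brusselators \cite{DIR} and under a freely designed diffusive coupling \cite{NPQT}. The circuit of \cite{FCP} is more rigid, since it has only four weights, of prescribed signs.

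In this article we fix the size of the circuit, the single-neuron parameters, the regular graph of the inhibitory connections and their strength. We prove that chaos occurs for some values of the other three weights and of the two currents \textit{if and only if} inhibition exceeds the threshold for branching points. Under the further assumptions of Thm.~\ref{thm:strange}, which cover the sizes, topology and single-neuron parameters used in \cite{FCP}, we obtain strange attractors. Just above the threshold, the fully-connected circuit also reproduces the Lorenz attractor.

Several of our tools come from earlier work. The Lyapunov function below the threshold is that of Centorrino et al.\ \cite{CGDRB}. Above the threshold we use a one-humped return map near a planar homoclinic loop. Similar maps occur in models of bursting cells \cite{Ter,Med}, where a slow ionic variable is built into the equations. Here its role is taken by the spread of the inhibitory potentials. The idea of finding Lorenz attractors near a triple zero eigenvalue comes from \cite{SST}.

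Sec.~\ref{sec:methods} presents the model and the published theorems that we use. Sec.~\ref{sec:results} states the results and explains the mechanism intuitively (SubSec.~\ref{sub:intuition}). We then treat weak and strong inhibition (SubSecs.~\ref{sub:weak} and \ref{sub:strong}), arbitrary regular graphs (SubSec.~\ref{sub:generic}), Lorenz attractors (SubSec.~\ref{sub:lorenz}) and the effect of sparseness (SubSec.~\ref{sub:sparse}). Sec.~\ref{sec:discussion} discusses implications and limits. Two technical proofs are given in the Supplementary Materials.

\section{Materials and Methods}\label{sec:methods}

We consider the rate network of \cite{FCP}:
\begin{equation}\label{eq:model}
\frac{dV_i}{dt}=-\frac{V_i}{\tau_i}+\frac1{M_i}\sum_jJ_{ij}\mathscr A_j(V_j)+I_i,
\end{equation}
where $M_i$ is the number of connections received by neuron $i$. Our assumptions are the following:
\begin{itemize}
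\item there are $N_E\ge2$ excitatory and $N_I\ge2$ inhibitory neurons, $N=N_E+N_I$, and no self-connections;
\item all parameters depend only on the populations, with $J_{EE},J_{IE}>0$ and $J_{EI},J_{II}<0$, and the currents $I_E,I_I$ are constant;
\item the connections among inhibitory neurons form an undirected regular graph of degree $k\ge1$, with adjacency matrix $C$ and least eigenvalue $-\rho$;
\item all other connections are present, so $M_E=N-1$ and $M_I=N_E+k$.
\end{itemize}
The fully-connected circuit corresponds to the complete graph, for which $k=N_I-1$ and $\rho=1$. The activation functions are
\[
\mathscr A_\alpha(V)=\frac{\nu_\alpha^{\max}}2\Big[1+A\Big(\frac{\Lambda_\alpha}2(V-V_\alpha^T)\Big)\Big],\qquad\alpha=E,I.
\]
Here $A$ is any bounded odd $C^\infty$ function with $A'(0)=1$, $A'''(0)<0$ and $A''<0$ on $(0,\infty)$. Thus $A'$ decreases from $1$ to $0$ on $[0,\infty)$. This includes the algebraic sigmoid $x/\sqrt{1+x^2}$ of \cite{FCP}, as well as $\tanh x$.

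We measure time in units of $\tau_I$ and put $\tau=\tau_E/\tau_I$. The rescaled potentials $\frac{\Lambda_\alpha}2(V_i-V_\alpha^T)$ are called $x_i$ in the inhibitory population and $v_i$ in the excitatory one. With $A$ acting componentwise, Eq.~\eqref{eq:model} becomes
\begin{equation}\label{eq:net}
\begin{aligned}
\dot x&=-x-gCA(x)+\Big(\frac c{N_E}\sum_jA(v_j)+i_I\Big)\one,\\
\dot v_i&=-\frac{v_i}\tau+\frac a{N_E-1}\sum_{j\ne i}A(v_j)-bm+i_E,\qquad m=\frac1{N_I}\sum_jA(x_j).
\end{aligned}
\end{equation}
The numbers $a,b,c$ are fixed positive multiples of $J_{EE},|J_{EI}|,J_{IE}$. For given weights, $i_E$ and $i_I$ are increasing affine functions of $I_E$ and $I_I$. We call these five quantities the \textit{free parameters}. The remaining weight enters through
\begin{equation}\label{eq:G}
g=\frac{\tau_I|J_{II}|\nu_I^{\max}\Lambda_I}{4M_I},\qquad G\overset{\mathrm{def}}{=}g\rho .
\end{equation}

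The \textit{synchronous plane} $x=z\one$, $v_i=v$ is invariant. With $p=(z,v)$, it carries the neural-mass model
\[
\dot p=F(p)=\big(-z-gkA(z)+cA(v)+i_I,\ -v/\tau+aA(v)-bA(z)+i_E\big).
\]
More generally, let $v_i=v$ and $x=z\one+y$, where $z$ is the mean of the $x_i$. Put $|y|^2=N_I^{-1}\sum_iy_i^2$. Then $m=A(z)+\frac12A''(z)|y|^2+O(|y|^3)$, so
\begin{equation}\label{eq:expansion}
\dot p=F(p)+|y|^2F_1(p)+O(|y|^3),\qquad\dot y=-y-gA'(z)Cy+O(|y|^2),
\end{equation}
where $F_1(p)=-\frac12A''(z)\,(gk,b)$. The largest growth rate of $y$ is attained on the eigenspace $\mathcal E$ of $-\rho$, and it equals
\[
\ell(p)=GA'(z)-1.
\]
For the complete graph this is the eigenvalue $\lambda_I$ of \cite{FCP}, in our time units. Branching points are the synchronous equilibria with $\ell=0$, so they first appear at $G=1$.

Since $A$ is bounded, the network has a compact global attractor. By \textit{entropy} we mean the topological entropy of the flow on it. By a \textit{strange attractor} we mean the support of an ergodic Sinai--Ruelle--Bowen (SRB) measure that has a positive Lyapunov exponent and whose basin has positive Lebesgue measure in $\mathbb R^N$.

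Besides center manifolds and Melnikov's method \cite{Kuz}, we use four published results.
\begin{itemize}
\item[(T)] \textit{Takens' normal form} \cite{Tak,IY}. Let a smooth family of vector fields in $\mathbb R^3$ have, at one parameter value, an equilibrium with eigenvalues $\lambda,-\gamma\lambda,0$, where $\lambda,\gamma>0$ and $\gamma$ is irrational. Then there are local coordinates $(u,s,w)$, of any prescribed finite smoothness in the variables and parameters, in which $\dot u=h_1(w)u$, $\dot s=h_2(w)s$ and $\dot w=h_3(w)$. The $h_j$ depend on the parameters.

\item[(H)] \textit{Homoclinic tangencies}. Let a smooth one-parameter family of surface diffeomorphisms unfold a quadratic homoclinic tangency of a saddle with nonzero speed. Suppose that at the tangency the multipliers $m_1,m_2$ of the saddle satisfy $|m_1m_2|<1$, with $\log|m_1|/\log|m_2|$ irrational. Then for a positive-measure set of nearby parameters there is an ergodic SRB measure with one positive and one negative exponent \cite{MV,WY}. For a residual subset of a nearby interval there are infinitely many hyperbolic attracting periodic orbits \cite{New,Rob,PT}. All of these can be found in any given neighborhood of the closure of the orbit of tangency.

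\item[(P)] An ergodic SRB measure of a $C^2$ diffeomorphism without zero exponents has a basin of positive Lebesgue measure \cite{PS}.

\item[(L)] \textit{Tucker's theorem} \cite{Tuc,AP}. The Lorenz equations with parameters $(10,28,8/3)$ have a trapping region whose maximal invariant set is a transitive singular-hyperbolic attractor containing an equilibrium. The same holds for all $C^2$-close vector fields. We call such a set a \textit{Lorenz attractor}.
\end{itemize}
The proofs of (T) and (H) use only finitely many derivatives; for the rescaling behind (H), see \cite{GST}. We need this fact only for the non-complete graphs in Thm.~\ref{thm:strange}.

\section{Results}\label{sec:results}

Throughout, the sizes, the graph, the single-neuron parameters and $J_{II}$ are given, and satisfy the assumptions of Sec.~\ref{sec:methods}.

\begin{theorem}\label{thm:main}
\textup{(a)} If $G\le1$, then for all values of the free parameters every trajectory approaches the synchronous plane, and the entropy is zero.

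\textup{(b)} If $G>1$, then the entropy is positive for a nonempty open set of the free parameters. There it remains positive under sufficiently small changes of the individual weights and currents.
\end{theorem}

\begin{theorem}\label{thm:strange}
Let $G>1$. Suppose that the graph is complete or that its least eigenvalue is simple, and that
\begin{equation}\label{eq:tau}
\frac{\tau_E}{\tau_I}>\frac{k-\rho}{k+\rho}.
\end{equation}
Then there are $J_{EE},J_{EI},J_{IE},I_I$ such that:

\textup{(a)} for $I_E$ in a set of positive measure, the network has a strange attractor;

\textup{(b)} for $I_E$ in a residual subset of an interval, it has infinitely many asymptotically stable limit cycles.
\end{theorem}

Condition \eqref{eq:tau} holds whenever $\tau_E\ge\tau_I$. For $N_I=2$ it holds for all time constants.

\begin{theorem}\label{thm:lorenz}
Let the graph be complete. There is $\varepsilon_0>0$, depending on $N_I$, $\tau$ and $A$, with the following property. If $1<G<1+\varepsilon_0$, then for a nonempty open set of the free parameters the network has at least $\binom{N_I}{\lfloor N_I/2\rfloor}$ disjoint Lorenz attractors. Each lies in a three-dimensional invariant subspace and is asymptotically stable in $\mathbb R^N$.
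\end{theorem}

\subsection{Intuitive interpretation of the route to chaos}\label{sub:intuition}

Suppose that the neural-mass model has a homoclinic loop whose saddle lies close to a branching point. We can arrange that the inhibitory neurons spread apart while the state travels along the loop, and slowly gather while it waits near the saddle.

Let $W$ be the variance of their potentials. One trip along the loop multiplies $W$ by a factor $\beta^2>1$. Since the sigmoid is curved, the variance also changes the mean firing rate and so displaces the trajectory. In suitable units the state returns at a distance $\mu-W$ from the stable manifold of the saddle, where $\mu$ is set by the current. It then waits for a time $-\log(\mu-W)$, during which $W$ decays at a small rate $\theta$. Altogether,
\[
W\mapsto\beta^2\,W\,(\mu-W)^\theta .
\]
This is a one-humped map of logistic type: a small variance grows, while a large one causes a long pause that reduces it. If the displacement had the opposite sign, the map would be monotone. The main task is to show that the circuit can produce the right signs for every $G>1$.

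\subsection{Weak-inhibition regime ($G\le1$)}\label{sub:weak}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
By \eqref{eq:net},
\[
\frac d{dt}(v_i-v_j)=-\frac{v_i-v_j}\tau-\frac a{N_E-1}\big(A(v_i)-A(v_j)\big).
\]
Hence the excitatory neurons synchronize exponentially for every $G$, as in \cite{BKS}.

Let $U(t)$ be the coefficient of $\one$ in \eqref{eq:net} along a trajectory, and let $\bar z$ solve $\dot{\bar z}=-\bar z-gkA(\bar z)+U(t)$. Put $e=x-\bar z\one$ and $\psi=A(x)-A(\bar z)\one$, so that $\dot e=-e-gC\psi$. Since $G\le1$, the matrix $\mathrm{Id}+gC$ is positive semidefinite. Following \cite{CGDRB}, we set
\[
R=\big(\mathrm{Id}+\sqrt{\mathrm{Id}+gC}\big)^{-1},\qquad\text{so that}\qquad-gR^2C=2R-\mathrm{Id}.
\]
In the Euclidean norm this gives
\[
\frac12\frac d{dt}\|Re\|^2=-\|Re-\psi\|^2-\sum_j\psi_j(e_j-\psi_j).
\]
All secant slopes of $A$ lie in $(0,1)$, so the last sum is positive unless $e=0$. Both $x$ and $\bar z$ are bounded. If $\|Re\|$ had a positive limit, the sum would therefore stay away from zero, which is impossible. Thus $e\to0$.

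Every recurrent orbit then lies in the synchronous plane, and by the Poincar\'e--Bendixson theorem it is an equilibrium or a periodic orbit. By Poincar\'e recurrence all ergodic measures have zero entropy, and the variational principle concludes the proof.
\end{proof}

\subsection{Strong-inhibition regime ($G>1$)}\label{sub:strong}

We now make SubSec.~\ref{sub:intuition} precise. Consider a smooth system
\begin{equation}\label{eq:3d}
\dot p=F(p)+\mu F_0+r^2F_1(p)+O(r^3),\qquad\dot r=\ell(p)\,r+O(r^2),
\end{equation}
whose terms may depend on a further parameter $\theta$. In the network, $r$ is the amplitude of $y$, and $F_0=(0,1)$, so that $\mu$ is an increment of $i_E$. We say that \eqref{eq:3d} has a \textit{folding loop} if the following conditions hold.
\begin{itemize}
\item[(C1)] For all small $|\theta|$, the field $F$ has a saddle with eigenvalues $\lambda>0>-\gamma\lambda$, at which $\ell=-\theta\lambda/2$. The saddle has a homoclinic loop $\Gamma$, depending smoothly on $\theta$, and its other two separatrices lie outside $\Gamma$. At $\theta=0$, the ratio $\gamma$ is irrational and larger than $1$.
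\item[(C2)] At $\theta=0$, the integral $B=\int\ell\,dt$ along $\Gamma$ is positive.
\item[(C3)] At $\theta=0$, we have $\mathcal M_0\ne0$ and $\mathcal M_1>0$, where along $\Gamma$
\[
\mathcal M_0=\pm\int e^{-\int_0^t\dv F}\,F\wedge F_0\,dt,\qquad
\mathcal M_1=\pm\int e^{\int_0^t(2\ell-\dv F)}\,F\wedge F_1\,dt .
\]
\end{itemize}
Here $\wedge$ is the determinant of two planar vectors. The sign is $+$ for a clockwise loop and $-$ otherwise, so positive values correspond to outward displacements. The conditions do not involve the remainders in \eqref{eq:3d}.

\begin{lemma}\label{lem:loop}
Let $G>1$, and let $F,F_1,\ell$ be those of the network. The free parameters can be chosen as smooth functions of $\theta$ so that the time reversal of \eqref{eq:3d} has a folding loop. If \eqref{eq:tau} holds, they can also be chosen so that \eqref{eq:3d} itself has one. In each case the parameters and the loop can be taken arbitrarily close to those of a fixed branching point.
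\end{lemma}

\begin{proof}
Let $z_*<0$ solve $GA'(z_*)=1$, and put
\[
\kappa=\frac{A''(z_*)}{A'(z_*)}>0,\qquad L=1+gkA'(z_*)=1+\frac k\rho .
\]
For $\chi>0$, to be chosen at the end, we set
\begin{equation}\label{eq:BT}
aA'(z_*)=L+1/\tau,\qquad bA'(z_*)=L\chi,\qquad cA'(z_*)=L/\chi,
\end{equation}
and we choose the currents so that $p_*=(z_*,z_*)$ is an equilibrium. Then
\[
DF(p_*)=L\begin{pmatrix}-1&1/\chi\\-\chi&1\end{pmatrix}
\]
is nilpotent, with kernel spanned by $(1,\chi)$. The derivatives of the trace and of the determinant of $DF$ along this vector are
\begin{equation}\label{eq:TD}
T_1=\kappa\big[(L+1/\tau)\chi-(L-1)\big],\qquad D_1=\kappa L\,(1-\chi/\tau).
\end{equation}
We assume that both are nonzero.

\textit{The loop.} We change $a,b$ by $O(\varepsilon^2)$, and adjust the currents, so that $p_*$ is an equilibrium with trace $\varepsilon^2T_0$ and determinant $-\varepsilon^2$. We use $\zeta=z-z_*$ and $\dot\zeta$ as coordinates. Then
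\[
\ddot\zeta=H(\zeta,\dot\zeta)=-(1+gkA'(z))\dot\zeta+cA'(v)\dot v .
\]
On the line $\dot\zeta=0$ we have $\dot v=O(\varepsilon^2|\zeta|+\zeta^2)$, together with
\[
\partial_\zeta H=-\det DF+O(\dot v),\qquad\partial_{\dot\zeta}H=\operatorname{tr}DF+O(\dot v).
\]
The substitution $\zeta=3\varepsilon^2\xi/D_1$, with time $t'=\varepsilon t$, therefore gives
\[
\xi''=\xi-\tfrac32\xi^2+\varepsilon\Big(T_0+\frac{3T_1}{D_1}\xi\Big)\xi'+O(\varepsilon^2).
\]
For $\varepsilon=0$ there is a homoclinic solution $\xi_0=\operatorname{sech}^2(t'/2)$, and
\[
\int\xi_0=4,\qquad\int\xi_0^2=\frac83,\qquad\int\xi_0(\xi_0')^2=\frac47\int(\xi_0')^2 .
\]
The Melnikov integral has a simple zero in $T_0$. So for small $\varepsilon>0$ a loop $\Gamma$ exists at
\[
T_0=-\frac{12\,T_1}{7D_1}+O(\varepsilon).
\]
The other two separatrices lie outside $\Gamma$. The loop is clockwise, because the change from $(z,v)$ to $(\zeta,\dot\zeta)$ preserves orientation.

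\textit{The integrals.} Along $\Gamma$ we have $v-z_*=\chi\zeta+O(\varepsilon^3)$ and $\dot z=O(\varepsilon^3)$, and therefore
\[
\ell=\frac{3\varepsilon^2}{D_1}\,\kappa\xi+O(\varepsilon^3),\qquad
\dv F=\frac{3\varepsilon^2}{D_1}\,T_1\Big(\xi-\frac47\Big)+O(\varepsilon^3).
\]
Let $E_0,E_1$ be the two exponential weights in (C3). We have $F\wedge F_0=\dot z$ and $F\wedge F_1=-\frac12A''(z)(b\dot z-gk\dot v)$. Integration by parts gives
\begin{align*}
\mathcal M_0&=\int E_0\,\zeta\dv F\,dt,\\
\mathcal M_1&=\frac12\int E_1\big(b\zeta-gk(v-z_*)\big)\big[A''(z)(2\ell-\dv F)+A'''(z)\dot z\big]\,dt .
\end{align*}
By \eqref{eq:BT}, $A''(z_*)(b-gk\chi)=\kappa\chi$ at $\varepsilon=0$. The weights are $e^{O(\varepsilon|t'|)}$, while $\xi,\xi'=O(e^{-|t'|/2})$ uniformly in $\varepsilon$. Since $\int\xi_0(\xi_0-\frac47)=\frac8{21}$, dominated convergence yields
\begin{equation}\label{eq:signs}
\frac B\varepsilon\to\frac{12\kappa}{D_1},\qquad
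\frac{\mathcal M_0}{\varepsilon^3}\to\frac{24\,T_1}{7D_1^2},\qquad
\frac{\mathcal M_1}{\varepsilon^3}\to\frac{12\kappa\chi}{7D_1^2}\,(14\kappa-T_1).
\end{equation}

\textit{The choice of $\chi$.} Condition \eqref{eq:tau} is equivalent to $(L-1)/(L+1/\tau)<\tau$. When it holds, we take $\chi$ slightly above the left-hand side. Then $D_1>0$ and $0<T_1<14\kappa$. The saddle has negative trace, so $\gamma>1$, and \eqref{eq:signs} gives (C2) and (C3).

For arbitrary $\tau$, we can instead take $\chi$ so large that $D_1<0$ and $T_1>14\kappa$. Now the trace is positive, $B<0$ and $\mathcal M_1<0$. Time reversal changes the signs of the trace and of $B$. It leaves the two integrals in (C3) unchanged but reverses the loop, so it also changes the sign of $\mathcal M_1$. Hence the reversed system has the required signs.

In both cases the ratio $\gamma$ is continuous in $\varepsilon$, differs from $1$ and tends to $1$. We fix a small $\varepsilon$ for which it is irrational. Finally, we move the saddle to $(z_0,z_*)$ by changing the currents, and we keep the loop by adjusting $T_0$. Since $\partial_z\ell=\kappa\ne0$ at $z_*$, we may replace $z_0$ by the parameter $\theta$ of (C1).
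\end{proof}

The next lemma is proved in Sec.~S1. Put
\[
\phi_\sigma(X)=X-\log X-\sigma,\qquad Q=[0.01,4]\times[-1,1].
\]

\begin{lemma}\label{lem:return}
Suppose that \eqref{eq:3d} has a folding loop. For small $\theta>0$ there is $\mu_\theta\ne0$ such that, for $\mu=\mu_\theta e^\sigma$ and $\sigma\in[0.9,1]$, the following holds. There is a cross-section with coordinates $(X,S)$ in which $Q$ lies in $\{r>0\}$. Every orbit starting in $Q$ follows $\Gamma\times\{0\}$ once, at a distance that tends to zero with $\theta$, and returns to the section. Moreover:

\textup{(a)} as $\theta\to0$, the return map converges to $(\phi_\sigma(X),0)$ in $C^3$ with respect to $(X,S,\sigma)$;

\textup{(b)} the return point has the same uniform limit if arbitrary continuous errors of size $O(r^3)$ and $O(r^2)$ are added to $\dot p$ and $\dot r$.
\end{lemma}

The limit map has a fixed point $X_*=e^{-\sigma}$, with multiplier $1-e^\sigma<-1$. Its only critical point is $X=1$.

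\begin{lemma}\label{lem:1d}
The function $\phi_\sigma^3(1)-X_*$ has a simple zero $\sigma_*\in(0.9,0.96)$. At $\sigma_*$, the point $1$ is a nondegenerate critical point of $\phi_\sigma^3$, and it has a sequence of successive preimages in $(1-\sigma,1)$ converging to $X_*$.
\end{lemma}

\begin{proof}
Put $X_j=\phi_\sigma^j(1)$, so that $X_1=1-\sigma$ and $X_2=1-2\sigma-\log(1-\sigma)$. On $[0.9,0.96]$ we have $3/2<X_2<2.3$ and $dX_2/d\sigma\ge8$. Hence
\[
\frac d{d\sigma}(X_3-X_*)=\Big(1-\frac1{X_2}\Big)\frac{dX_2}{d\sigma}-1+e^{-\sigma}>0 .
\]
At $\sigma=0.9$ we have $X_3<0.2<X_*$, and at $\sigma=0.96$ we have $X_3>0.5>X_*$. This gives $\sigma_*$. The critical point is nondegenerate because $\phi_\sigma''(1)=1$ and $X_1,X_2\ne1$.

The inverse of the decreasing branch of $\phi_\sigma$ maps $[X_1,1]$ into itself. The iterates of $1$ under this inverse lie in $(X_1,1)$, and by monotonicity they converge to $X_*$ or to a cycle of period two. Adding the two equations of such a cycle shows that its points are $e^{-\sigma\pm h}$, where $0<h\le\sigma$ and $2e^{-\sigma}\sinh h=h$. This is impossible, since
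\[
2e^{-\sigma}\,\frac{\sinh h}h\le\frac{1-e^{-2\sigma}}\sigma<1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:strange} for the complete graph]
The subspace $v_i=v$, $x_2=\dots=x_{N_I}$ is invariant. On it,
\[
y=r\,(N_I-1,-1,\dots,-1)/\sqrt{N_I-1},\qquad|y|=|r|.
\]
By \eqref{eq:expansion} the flow there has the form \eqref{eq:3d}, and Lemma~\ref{lem:loop} provides a folding loop. Let $\Phi$ be the return map of Lemma~\ref{lem:return}. It is a diffeomorphism onto its image.

For small $\theta$, the map $\Phi$ has a saddle near $(X_*,0)$, with multipliers tending to $1-e^\sigma$ and $0$. Its local invariant manifolds converge in $C^2$, jointly with the parameter, to segments of $\{X=X_*\}$ and $\{S=0\}$. This holds although the limit map is not invertible \cite[Ch.~6]{PT}. Following the preimages in Lemma~\ref{lem:1d}, we find a piece of the unstable manifold that is a graph over a neighborhood of $X=1$.

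Consider the signed horizontal distance from the third image of a point of this graph to the local stable manifold. As a function of $(X,\sigma)$, it converges in $C^2$ to $\phi_\sigma^3(X)-X_*$. By Lemma~\ref{lem:1d} and the implicit function theorem, there is a quadratic homoclinic tangency at some $\sigma(\theta)$ near $\sigma_*$, and it unfolds with nonzero speed.

Along this curve of tangencies the product of the multipliers tends to zero. The ratio of the logarithms of their moduli is continuous and unbounded, so we can fix $\theta$ where it is irrational. Now only $\sigma$ varies, that is, only $I_E$. By (H) we obtain SRB measures and infinitely many attracting cycles within the subspace.

It remains to check the transverse directions. The excitatory differences contract, by SubSec.~\ref{sub:weak}. On the complete graph, $\dot x_i$ equals $f(x_i)=-x_i+gA(x_i)$ plus a term common to all $i$. An infinitesimal difference $\delta$ within the cluster $x_2=\dots=x_{N_I}$ therefore satisfies
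\[
\frac d{dt}\log\frac{|\delta|}{x_1-x_2}=f'(x_2)-\frac{f(x_1)-f(x_2)}{x_1-x_2}.
\]
Our invariant sets are compact and lie in the region $x_2<x_1<0$, where $f''>0$. So the right-hand side is bounded above by a negative constant, and all transverse exponents are negative. The cycles are thus asymptotically stable in $\mathbb R^N$. The measures keep the same unstable manifolds in $\mathbb R^N$, so they remain SRB measures. Applying (P) to the return map of the full network completes the proof.
\end{proof}

\subsection{The case with generic regular topology}\label{sub:generic}

A general regular graph need not have a two-cluster invariant subspace, so we use a center manifold. At the branching point \eqref{eq:BT}, the center space is the sum of the synchronous plane and $\mathcal E$, and all other eigenvalues are negative. Let $y_c$ be the projection of $y$ on $\mathcal E$. In Sec.~S2 we check that the center manifold can be chosen so that, for all nearby free parameters,
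\begin{equation}\label{eq:cm}
v_i=v,\qquad y=y_c+O(|y_c|^2)
\end{equation}
on it. We take the loops of Lemma~\ref{lem:loop} small enough to lie inside this manifold.

\begin{proof}[Proof of Thm.~\ref{thm:strange} for a simple least eigenvalue]
Let $r$ be the coordinate of $y_c$ along a unit vector of $\mathcal E$. By \eqref{eq:expansion} and \eqref{eq:cm}, the flow on the center manifold has the form \eqref{eq:3d}, with any prescribed finite smoothness. The tangency argument of SubSec.~\ref{sub:strong} applies unchanged. The transverse exponents are negative because the manifold attracts exponentially.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
Now put $r=|y_c|$. On the center manifold, $(p,r)$ satisfies \eqref{eq:3d} with remainders that depend on the direction $y_c/r$ but are uniformly of the stated size. The direction ranges over a compact sphere, and we do not need to know its motion.

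We reverse time on the center manifold. By Lemma~\ref{lem:loop}, the reversed system without remainders has a folding loop. We apply Lemma~\ref{lem:return}(b) to it, with $\sigma=1$. We obtain a continuous return map on the product of $Q$ and the sphere. Its $S$-component is small, and its $X$-component is uniformly close to $\phi_1(X)$.

Let $K_0=[0.01,0.9]$ and $K_1=[1.1,3.5]$. Direct evaluation gives
\begin{equation}\label{eq:cover}
\phi_1(0.01)>3.6,\quad\phi_1(0.9)<0.006,\quad\phi_1(1.1)<0.005,\quad\phi_1(3.5)>1.2 .
\end{equation}
We argue as in \cite{MZ}. Say that a path \textit{crosses} $K_j$ if its $X$-coordinate stays in $K_j$ and joins the two endpoints. For small $\theta$, the image of a path crossing $K_0$ contains paths crossing $K_0$ and $K_1$. The image of a path crossing $K_1$ contains a path crossing $K_0$. By taking nested subpaths, we realize every itinerary in which the symbol $1$ never occurs twice in a row.

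The points with these itineraries form a compact forward-invariant set, which factors onto a shift of entropy $\log\frac{1+\sqrt5}2$. The intersection of its forward images is invariant and has the same factor. Return times are bounded, so its orbits form a compact invariant set on which the flow has positive entropy. Entropy is unchanged by time reversal.

We have used only transverse crossings and strict inequalities on compact sets. The center manifold depends continuously on all the individual weights and currents, so these properties survive small changes of any of them.
\end{proof}

\subsection{Lorenz attractors just above the threshold}\label{sub:lorenz}

The chaos of Thm.~\ref{thm:strange} is interleaved with windows of stable oscillation. Near $G=1$, a second mechanism gives chaotic attractors on an open set of parameters.

\begin{proof}[Proof of Thm.~\ref{thm:lorenz}]
Write $n=N_I$, $g=G=1+\varepsilon$ and $A(x)=x-\frac K3x^3+O(x^5)$, where $K>0$. Let $d>0$ solve $gA(d)=d$. Then
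\[
Kd^2=3\varepsilon+O(\varepsilon^2),\qquad gA'(d)=1-2\varepsilon+O(\varepsilon^2).
\]
We split the inhibitory neurons into clusters of sizes $n_+=\lfloor n/2\rfloor$ and $n_-=n-n_+$, with potentials $x_\pm$, and we set $v_i=v$. Put
\[
q=\frac{n_+-n_-}n,\qquad\chi=\sqrt{\tau\Big(1+\frac{18}{13}(1-q^2)\Big)},\qquad v_0=\frac{q\tau d}\chi,\qquad\omega=\frac{3\varepsilon}4 .
\]
We choose the currents so that $x_\pm=\pm d$, $v=v_0$ is an equilibrium. We introduce coordinates $\zeta,\Delta,\upsilon$ by
\[
x_\pm=\pm d+\zeta\mp\frac{(1\mp q)\Delta}{2d},\qquad v=v_0+\upsilon .
\]
Thus $\zeta$ is the deviation of the mean inhibitory potential. Let $R_I$ and $R_E$ be the nonlinear parts of $m$ and $A(v)$ at the equilibrium. Then
\begin{equation}\label{eq:mean}
\begin{aligned}
\dot\zeta&=-\big(1+g(n-1)A'(d)\big)\zeta+cA'(v_0)\upsilon-g(n-1)R_I+cR_E,\\
\dot\upsilon&=-bA'(d)\zeta+\big(aA'(v_0)-1/\tau\big)\upsilon-bR_I+aR_E .
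\end{aligned}
\end{equation}
We take $c=n/\chi$, and choose $a,b$ so that the linear part of \eqref{eq:mean} has trace $-11\omega$ and determinant $-270\omega^2$. Then $a=n+1/\tau+O(\varepsilon)$ and $b=n\chi+O(\varepsilon)$, so both are positive.

We use $\dot\zeta$ as a coordinate in place of $\upsilon$, and work where $\zeta=O(\varepsilon)$ and $\dot\zeta,\Delta=O(\varepsilon^2)$. There $\upsilon=\chi\zeta+O(\varepsilon^2)$. Taylor expansion at $\pm d$ and $v_0$ gives
\begin{align*}
R_I&=-Kqd\,\zeta^2+K(1-q^2)\zeta\Delta-\tfrac K3\zeta^3+O(\varepsilon^{7/2}),\\
R_E&=-Kv_0\chi^2\zeta^2-\tfrac K3\chi^3\zeta^3+O(\varepsilon^{7/2}),\\
\dot\Delta&=-2\varepsilon(\Delta-3\zeta^2)+O(\varepsilon^{7/2}).
\end{align*}
The last line follows from $\dot x_+-\dot x_-=f(x_+)-f(x_-)$. The time derivatives of $R_I$ and $R_E$ are $O(\varepsilon^{7/2})$. Eliminating $\upsilon$ from \eqref{eq:mean}, we get
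\[
\ddot\zeta=-11\omega\dot\zeta+270\omega^2\zeta-nR_I+\frac n{\chi\tau}R_E+O(\varepsilon^{7/2}).
\]
The terms in $\zeta^2$ cancel by the choice of $v_0$. By the choice of $\chi$, the remaining nonlinear terms are $-nK(1-q^2)\,\zeta\,(\Delta+\frac6{13}\zeta^2)$. Now put
\[
t'=\omega t,\qquad\xi=\frac\zeta\omega\sqrt{\frac{12}{13}nK(1-q^2)},\qquad Z=\frac{nK(1-q^2)}{\omega^2}\Delta .
\]
All the errors are Taylor remainders of smooth functions. After rescaling, they and their derivatives are $O(\varepsilon^{1/2})$ on compact sets. The limit system is
\[
\xi''=-11\xi'+270\xi-\xi\big(Z+\tfrac12\xi^2\big),\qquad Z'=-\tfrac83\big(Z-\tfrac{13}4\xi^2\big).
\]
With $\xi_1=\xi$, $\xi_2=\xi+\xi'/10$ and $\xi_3=Z/10+\xi^2/20$, it reads
\[
\xi_1'=10(\xi_2-\xi_1),\qquad\xi_2'=28\xi_1-\xi_2-\xi_1\xi_3,\qquad\xi_3'=-\tfrac83\xi_3+\xi_1\xi_2 .
\]
These are the Lorenz equations. By (L), for small $\varepsilon$ the two-cluster subspace contains a Lorenz attractor. The subspace is invariant for all free parameters, so the attractor persists on an open set of them.

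Near the trapping region we have $f'(x_\pm)=-2\varepsilon+O(\varepsilon^{3/2})<0$. Differences within each cluster therefore contract exponentially, as do the excitatory ones, and the attractor is asymptotically stable in $\mathbb R^N$. Since $x_+>0>x_-$ on it, the $\binom n{n_+}$ choices of the upper cluster give disjoint copies.
\end{proof}

\subsection{Sparser connections lower the threshold of chaos}\label{sub:sparse}

By Thm.~\ref{thm:main} and Eq.~\eqref{eq:G}, positive entropy is possible exactly when
\[
|J_{II}|>J_c=\frac4{\tau_I\nu_I^{\max}\Lambda_I}\cdot\frac{N_E+k}\rho .
\]
Any graph with an edge has $\rho\ge1$, by eigenvalue interlacing. So among all regular graphs on $N_I$ neurons, the complete graph has strictly the largest threshold. This gives an exact form to the expectation of \cite{FCP} about sparse connections.

For the complete graph, $J_c$ grows linearly with $N$. Consider instead a ring in which each neuron inhibits its $k$ nearest neighbors, with $k$ even and $k/N_I\to\varphi\in(0,1)$. For fixed $j\ge1$, the eigenvalue of the $j$th Fourier mode, divided by $N_I$, tends to $\sin(\pi j\varphi)/(\pi j)$. This limit is negative for some $j$. Hence, if $N_E/N_I$ is fixed, $J_c$ stays bounded as the network grows.

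\section{Discussion}\label{sec:discussion}

We showed that, for the circuits of Sec.~\ref{sec:methods}, a single inequality governs symmetry-breaking, the global validity of the neural-mass reduction and the possibility of chaos. There is no intermediate range of $J_{II}$ in which the reduction can fail while the dynamics is guaranteed to stay regular.

The main example of \cite{FCP} has $N_E=8$, $N_I=2$, $\tau_E=\tau_I=1$, $\nu^{\max}=1$ and $\Lambda=2$, so $J_c=18$. For their value $J_{II}=-10$, no choice of the other weights and currents produces chaos. For their values $J_{II}=-34$ and $-100$, some choices produce strange attractors. Thus four inhibitory neurons are not needed. By Thm.~\ref{thm:strange}(b), for suitable weights no finite bifurcation diagram in $I_E$ can list all the stable rhythms of this ten-neuron circuit.

Our constructions are local. The chaotic motions have small amplitude, and the parameter sets that we find are small. We make no claim about the particular values of $J_{EE},J_{EI},J_{IE}$ tabulated in \cite{FCP}. Eqs.~\eqref{eq:BT} and \eqref{eq:TD} and SubSec.~\ref{sub:lorenz} give explicit starting points from which the extent of the chaotic regions could be explored numerically.

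Outside the assumptions of Thms.~\ref{thm:strange} and \ref{thm:lorenz}, we have proved positive entropy but not the existence of a chaotic attractor. The difficulty for a multiple least eigenvalue is that the spatial pattern may drift slowly within $\mathcal E$ and feed back on the chaotic motion. For directed graphs, the Lyapunov function of SubSec.~\ref{sub:weak} is not available, and we do not know whether chaos can precede the linear instability of synchronous equilibria.

\section*{Supplementary Materials}

\subsection*{S1\quad Proof of Lemma~\ref{lem:return}}

\textit{Coordinates near the saddle.} We apply (T) with parameters $(\mu,\theta)$. We translate $w$ so that the planar saddle is at the origin, and orient it so that $\partial_rw>0$. After dividing the vector field by $h_1>0$, we have
\begin{equation}\label{eq:local}
\dot u=u,\qquad\dot s=-\big(\gamma+O(|w|+|\mu|)\big)s,\qquad\dot w=\big(-\tfrac\theta2+O(|w|+|\mu|)\big)w .
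\end{equation}
We scale $u,s$ so that the loop leaves the chart through $u=1$ and enters through $s=1$. By (C1), the inside of the loop corresponds to $u,s>0$. The $u$- and $s$-axes are the strong unstable and strong stable manifolds of the saddle, so they lie in $\{r=0\}$. Hence $r$ is a positive multiple of $w$, up to an error $O(|us|)$.

The linearization of \eqref{eq:3d} along a planar orbit preserves the $r$-direction. Along the separatrices, its exponential rate lies strictly between the two planar eigenvalues. By \eqref{eq:local}, this direction must be tangent to $\{u=0\}$ along the stable separatrix, and to $\{s=0\}$ along the unstable one. Therefore
\begin{equation}\label{eq:vertical}
\partial_ru=O(|u|+|r|+|\mu|),\qquad\partial_rs=O(|s|+|r|+|\mu|).
\end{equation}

\textit{The trip along the loop.} The flow carries a point $(1,s,w)$ to a point $(u_1,1,w_1)$ in bounded time. By the tangencies just noted, $u_1$ has no term linear in $w$ at $s=\mu=0$. Taylor's formula gives
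\begin{equation}\label{eq:global}
\begin{aligned}
u_1&=\alpha_0\mu-\alpha_1w^2+O(|s|+|w|^3+|\mu w|+\mu^2),\\
w_1&=\beta w+O(|s|+w^2+|\mu|),
\end{aligned}
\end{equation}
with coefficients depending continuously on $\theta$. We determine their signs at $\theta=0$.

The linearized flow then preserves the $w$-component inside the chart, and multiplies the $r$-component by $e^B$ along the whole loop. So $\beta=e^B>1$.

Next we continue the invariant surfaces $\{s=0\}$ and $\{u=0\}$ along $\Gamma$, and write each as a graph over $(t,r)$. We measure its outward displacement by $\pm F(\Gamma(t))\wedge(p-\Gamma(t))$, with the sign of (C3). To leading order this displacement is $\mu d_0(t)+r^2d_1(t)$, and invariance gives
\[
\dot d_0=(\dv F)\,d_0\pm F\wedge F_0,\qquad\dot d_1=(\dv F-2\ell)\,d_1\pm F\wedge F_1 .
\]
We have $d_j=O(|F|)$ as $t\to-\infty$ for the first surface, and as $t\to+\infty$ for the second. Integrating from these ends, we find that the first value of $d_j(0)$ exceeds the second by $\mathcal M_j$. Since $u$ increases inward, $\alpha_0$ is a nonzero multiple of $\mathcal M_0$ and $\alpha_1$ is a positive multiple of $\mathcal M_1$. Thus $\alpha_0\ne0$ and $\alpha_1>0$.

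\textit{Rescaling.} Let $\gamma_0$ be the value of $\gamma$ at $\theta=0$, and fix $0<\delta<\min(1,2\gamma_0-2)$. Put $\eta=\beta^{-1/\theta}$, which is exponentially small in $1/\theta$. On the section $u=1$ we define $X,S,\sigma$ by
\[
\mu=\frac{e^\sigma\eta^2}{\alpha_0\theta},\qquad w=\Big(\frac{e^\sigma\eta^2}{\alpha_1\theta}\Big)^{1/2}e^{-\theta X/2},\qquad s=\eta^{2+\delta}S .
\]
On $Q$ we have $w\gg|s|$, so $r>0$. Below, $\mathcal R$ denotes any function that is $O(\eta^{\delta'})$ for some $\delta'>0$, together with its derivatives in $(X,S,\sigma)$ up to order three. Multiplication by a power of $1/\theta$ preserves this class.

The derivatives in $(X,S,\sigma)$ are combinations of $w\partial_w$, $\mu\partial_\mu$ and $\eta^{2+\delta}\partial_s$, so they preserve the sizes of the remainders in \eqref{eq:global}. We obtain
\[
u_1=e^\sigma\eta^2\Big(\frac{1-e^{-\theta X}}\theta+\mathcal R\Big)>0,\qquad w_1=\beta w\,(1+\mathcal R).
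\]
By \eqref{eq:local}, the orbit returns to $u=1$ after the time $t_*=-\log u_1=O(1/\theta)$. During this time $w=O(\hat\eta)$, where $\hat\eta=\eta/\sqrt\theta$. So the remainders in the equations for $\log w$ and $\log s$ contribute $O(\hat\eta t_*)$. Their derivatives in $\log w$ and $\log|\mu|$ are also $O(\hat\eta)$, so the variational equations give the same bound for the derivatives of these contributions. The return point $(\bar s,\bar w)$ therefore satisfies
\[
\log\bar w^2=\log w^2+2\log\beta+\theta\log u_1+\mathcal R,\qquad\bar s=u_1^\gamma(1+\mathcal R).
\]
Since $\theta\log\eta^2=-2\log\beta$ and $2\gamma>2+\delta$, this means
\[
\bar X=X-\log\frac{1-e^{-\theta X}}\theta-\sigma+\mathcal R,\qquad\bar S=\mathcal R .
\]
This proves (a).

\textit{Additional errors.} We keep the same coordinates. As long as $r=O(\hat\eta)$, the errors in (b) are $O(\hat\eta^3)$ in $\dot p$ and $O(\hat\eta^2)$ in $\dot r$. The variable $r$ enters $\dot p$ only at second order. So during the bounded trip along the loop the errors change $p$ by $O(\hat\eta^3)$ and $r$ by $O(\hat\eta^2)$. By \eqref{eq:vertical}, they change $u_1$ by $O(\hat\eta^3)$ and $w_1$ by $O(\hat\eta^2)$, which is within the remainders of \eqref{eq:global}.

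In the chart, again by \eqref{eq:vertical}, they add
\[
O(\hat\eta^2|u|+\hat\eta^3),\qquad O(\hat\eta^2|s|+\hat\eta^3),\qquad O(\hat\eta^2)
\]
to the three equations \eqref{eq:local}. We integrate over a time $O(1/\theta)$, recalling that $u_1$ is of order $\eta^2$. The exit time and $\log\bar w$ change by at most a positive power of $\eta$, and $\bar s=O(\eta^{2\gamma}+\hat\eta^3)=o(\eta^{2+\delta})$. The same estimates keep $w$ within a factor $1+o(1)$ of its unperturbed value and give $us=O(\eta^2)$. So the assumed bound on $r$ holds up to the return. This proves (b).\qed

\subsection*{S2\quad The center manifold}

We verify \eqref{eq:cm}. The center manifold is constructed as usual, by cutting off the nonlinear terms outside a small neighborhood of the branching point and taking the solutions that grow at most at a small exponential rate. We choose the cutoff to be symmetric in the excitatory neurons. By uniqueness for the modified system, the manifold then lies in the invariant subspace $v_i=v$, which contains the center space.

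In the $y$-equation of \eqref{eq:expansion} we cut off the coefficient $A'(z)-A'(z_*)$ and the term $O(|y|^2)$ separately. With $y_s=y-y_c$, the modified equations have the form
\[
\dot y_c=\tilde\ell(p)\,y_c+O(|y|^2),\qquad\dot y_s=\mathcal L(p)\,y_s+O(|y|^2).
\]
Here $\tilde\ell$ is uniformly small, and $\mathcal L(p)$ is symmetric with eigenvalues at most $-\lambda_0<0$. The remainders vanish unless $y$ is small.

The plane $y=0$ consists of slowly growing solutions, so it belongs to the center manifold. As the manifold is a Lipschitz graph, $y_s=O(|y_c|)$ on it. For a small enough cutoff, the first equation then gives
\[
|y(t)|=O\big(|y_c(0)|\,e^{\lambda_0|t|/4}\big).
\]
Variation of constants in the second equation, from $t=-\infty$, yields
\[
|y_s(0)|=O\Big(\int_{-\infty}^0e^{\lambda_0t}\,|y(t)|^2\,dt\Big)=O(|y_c(0)|^2),
\]
which is \eqref{eq:cm}.\qed

\begin{thebibliography}{99}\small
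\bibitem{WC} H.R. Wilson, J.D. Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. \textit{Biophys. J.} 12 (1972), 1--24.
\bibitem{SCS} H. Sompolinsky, A. Crisanti, H.J. Sommers. Chaos in random neural networks. \textit{Phys. Rev. Lett.} 61 (1988), 259--262.
\bibitem{FCP} D. Fasoli, A. Cattani, S. Panzeri. The complexity of dynamics in small neural circuits. arXiv:1506.08995 (2015).
\bibitem{BKS} A.K. Barreiro, J.N. Kutz, E. Shlizerman. Symmetries constrain dynamics in a family of balanced neural networks. \textit{J. Math. Neurosci.} 7 (2017), 10.
\bibitem{PB} R. Parker, A.K. Barreiro. Bifurcations of a neural network model with symmetry. \textit{SIAM J. Appl. Dyn. Syst.} 21 (2022); arXiv:2201.02713.
\bibitem{Vak} S.A. Vakulenko. Dissipative systems generating any structurally stable chaos. \textit{Adv. Differential Equations} 5 (2000), 1139--1178.
\bibitem{YH} X.-S. Yang, Y. Huang. Complex dynamics in simple Hopfield neural networks. \textit{Chaos} 16 (2006), 033114.
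\bibitem{DIR} F. Drubi, S. Ib\'a\~nez, J.A. Rodr\'iguez. Coupling leads to chaos. \textit{J. Differential Equations} 239 (2007), 371--385.
\bibitem{NPQT} E. Nijholt, T. Pereira, F.C. Queiroz, D. Turaev. Chaotic behavior in diffusively coupled systems. \textit{Comm. Math. Phys.} 401 (2023), 2715--2756.
\bibitem{CGDRB} V. Centorrino, A. Gokhale, A. Davydov, G. Russo, F. Bullo. Euclidean contractivity of neural networks with symmetric weights. \textit{IEEE Control Syst. Lett.} 7 (2023), 1724--1729.
\bibitem{Ter} D. Terman. The transition from bursting to continuous spiking in excitable membrane models. \textit{J. Nonlinear Sci.} 2 (1992), 135--182.
\bibitem{Med} G.S. Medvedev. Reduction of a model of an excitable cell to a one-dimensional map. \textit{Physica D} 202 (2005), 37--59.
\bibitem{SST} A.L. Shilnikov, L.P. Shilnikov, D.V. Turaev. Normal forms and Lorenz attractors. \textit{Int. J. Bifurcation Chaos} 3 (1993), 1123--1139.
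\bibitem{Kuz} Yu.A. Kuznetsov. \textit{Elements of Applied Bifurcation Theory}. Springer, 1998.
\bibitem{Tak} F. Takens. Partially hyperbolic fixed points. \textit{Topology} 10 (1971), 133--147.
\bibitem{IY} Yu.S. Ilyashenko, S.Yu. Yakovenko. Finitely-smooth normal forms of local families of diffeomorphisms and vector fields. \textit{Russian Math. Surveys} 46:1 (1991), 1--43.
\bibitem{MV} L. Mora, M. Viana. Abundance of strange attractors. \textit{Acta Math.} 171 (1993), 1--71.
\bibitem{WY} Q. Wang, L.-S. Young. Strange attractors with one direction of instability. \textit{Comm. Math. Phys.} 218 (2001), 1--97.
\bibitem{New} S.E. Newhouse. The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms. \textit{Publ. Math. IH\'ES} 50 (1979), 101--151.
\bibitem{Rob} C. Robinson. Bifurcation to infinitely many sinks. \textit{Comm. Math. Phys.} 90 (1983), 433--459.
\bibitem{PT} J. Palis, F. Takens. \textit{Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations}. Cambridge University Press, 1993.
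\bibitem{PS} C. Pugh, M. Shub. Ergodic attractors. \textit{Trans. Amer. Math. Soc.} 312 (1989), 1--54.
\bibitem{Tuc} W. Tucker. A rigorous ODE solver and Smale's 14th problem. \textit{Found. Comput. Math.} 2 (2002), 53--117.
\bibitem{AP} V. Ara\'ujo, M.J. Pacifico. \textit{Three-Dimensional Flows}. Springer, 2010.
\bibitem{GST} S.V. Gonchenko, L.P. Shilnikov, D.V. Turaev. On dynamical properties of multidimensional diffeomorphisms from Newhouse regions: I. \textit{Nonlinearity} 21 (2008), 923--972.
\bibitem{MZ} M. Misiurewicz, P. Zgliczy\'nski. Topological entropy for multidimensional perturbations of one-dimensional maps. \textit{Int. J. Bifurcation Chaos} 11 (2001), 1443--1446.
\end{thebibliography}

\end{document}
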